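# Local Signal Adaptivity from One Descent Direction: A Short Proof of Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Karp, Winston, Li and Singh proved that stochastic gradient descent trains a one-filter convolutional network to classify images in which a single signal patch is hidden among $k$ noise patches. Their proof follows the filter and the bias through two phases of training and needs fine estimates of the noise that survives thresholding. We give a short, self-contained proof of the same theorem for the same algorithm. After its first step, the algorithm stays in a cone on which one fixed vector is a descent direction, up to a negligible error. The usual telescoping argument for gradient descent then applies. The proof also gives an explicit error rate for the last iterate, and it tolerates noise of order $1/\sqrt{\log k}$ in place of $\log k/\sqrt k$.

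## 1 Introduction

A neural network can change its features during training, while a kernel method cannot. Karp et al. [2021] identified one benefit of this freedom, which they named *local signal adaptivity*: a convolutional neural network (CNN) can learn to suppress the background of an image. Their main result, Theorem 1 of that paper, says that stochastic gradient descent (SGD) achieves this in polynomial time. The purpose of this paper is to prove that theorem more simply.

**Our setting:** We keep their data distribution, network, loss, initialization and algorithm, including the ratio of the two learning rates.

**Our result:** With probability $1-e^{-\Omega(k)}$, the network obtained after $T$ steps of size $\eta$ has classification error at most $k\log^2T/(\eta T)$. Their bound of $0.01$ follows.

**Why the proof is simpler:** We never determine how the parameters evolve, or how much noise passes the threshold. It is enough to know the *sign* of the noise's effect along one direction, and symmetry supplies that sign. The original proof uses twelve lemmas and a corollary, involving truncated Gaussian moments, Mills ratios, Bernstein's inequality and the Berry–Esseen theorem. Ours uses one identity and four short lemmas, and needs none of those estimates for the thresholded noise.

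## 2 Related work

**The original proof.** Karp et al. [2021] show separately that the filter grows along the signal, that its orthogonal part stays small, and that the bias eventually decreases. Their argument bounds the time needed to reach error $0.01$, and takes as evident that the loss does not increase. We prove the required descent inequality, which also controls the iterate at a prescribed time $T$. We borrow two ingredients from them: flipping the sign of one noise patch, as in the proofs of their Lemmas 1 and 2, and taking batches large enough that all gradients concentrate. We use none of their results.

We know of no other proof of their theorem. Lahoti et al. [2024] treat a closely related distribution, but with the squared loss, constrained parameters and a different training procedure.

**Perceptron-style analyses.** Measuring progress along a fixed vector goes back to Novikoff [1962], and was applied to leaky ReLU networks by Brutzkus et al. [2018] and Frei et al. [2021]. Our last step combines homogeneity of the network with convexity of the loss, as in Ji and Telgarsky [2020, Lemma 2.6], and uses a logarithmically scaled comparison point, as in Ji and Telgarsky [2018]. Frei and Gu [2021] call inequalities of this type *proxy convexity*. Our contribution consists of the direction, the invariant cone and the descent inequality that make this method work here.

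**Kernel lower bounds.** Karp et al. also prove a lower bound for the finite-width neural tangent kernel. It is independent of their main result, and we do not revisit it.

## 3 Problem setup

**Data distribution.** Fix an unknown unit vector $\mathbf w_\star\in\mathbb R^d$. An example $(X,y)\sim\mathcal D$ has a uniform label $y\in\{-1,1\}$ and patches $X_1,\dots,X_{k+1}\in\mathbb R^d$. One patch, in an arbitrary position, equals $y\mathbf w_\star$. The other $k$ are independent draws from $\mathcal N(0,\sigma^2I)$.

**CNN architecture.** With $x_+=\max(x,0)$, the network is
$$f_{\mathbf w,b}(X)=\sum_{i=1}^{k+1}\phi_b(\langle\mathbf w,X_i\rangle),\qquad \phi_b(z)=(z+b)_+-(-z+b)_+ .$$
For every $b$, the activation $\phi_b$ is odd and nondecreasing. We take the derivative of $x_+$ to be $\mathbb I\{x>0\}$.

**Training algorithm.** The loss on an example is $\ell(yf_{\mathbf w,b}(X))$, where $\ell(m)=\log(1+e^{-m})$.

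> **Algorithm 1** (Mini-batch SGD). Start from $b=0$ and $\mathbf w\sim\mathcal N(0,\sigma_0^2I)$. In each of $T$ rounds, average the loss gradient over $n$ fresh examples to obtain $(g_{\mathbf w},g_b)$, and set $\mathbf w\leftarrow\mathbf w-\eta g_{\mathbf w}$ and $b\leftarrow b-(\eta/k)g_b$.

**Additional notation.** We write $f_T$ for the output and $\operatorname{err}(f)=\mathbb P_{\mathcal D}[\operatorname{sign}f(X)\ne y]$, with $\operatorname{sign}0=0$. Norms are Euclidean, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4 Neural network results

**Theorem 1** (Main result; Karp et al. [2021]). *Let $\sigma=\log k/\sqrt k$ and $d=\mathrm{poly}(k)$. One can choose $\eta,\sigma_0=1/\mathrm{poly}(k)$ and $n,T=\mathrm{poly}(k)$ so that, once $k$ exceeds an absolute constant, $\operatorname{err}(f_T)\le0.01$ with probability at least $1-e^{-\Omega(\log^2k)}$.*

We prove it in the following stronger form.

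**Theorem 2** (Explicit form). *Let $k$ exceed a suitable absolute constant, let $d\ge1$, and suppose that*
$$\frac1k\le\sigma^2\le\frac1{400\log T},\quad 0<\eta\le\frac1{8k\sigma^2},\quad T\ge\frac{k^2}\eta,\quad 0<\sigma_0\le\frac{\eta}{\sqrt{k^3d}},\quad n\ge d^2T^6. \tag{1}$$
*Then, with probability at least $1-e^{-k/5}$,*
$$\operatorname{err}(f_T)\le\frac{k\log^2T}{\eta T}.$$

For Theorem 1, take $\eta=1/k$, $T=k^3$, $\sigma_0=(k^5d)^{-1/2}$ and $n=d^2T^6$. The error is then at most $9\log^2k/k$. Any other inverse-polynomial $\eta$ works with $T=\lceil k^2/\eta\rceil$. The condition on $\sigma_0$ is the scaling used by Karp et al. [2021, Lemma 6 and Remark 1].

We now describe the argument. Appendix A contains the complete proof.

**A cone on which the signal is linear.** Let $c=\langle\mathbf w,\mathbf w_\star\rangle$ and consider
$$\mathcal K=\{c+b>0,\ \ 2c-kb>0\}.$$
On $\mathcal K$, the margin $yf(X)$ equals $M=c+b+(\text{symmetric noise})$. We study $L=\mathbb E\,\ell(M)$, using this formula for $M$ even outside $\mathcal K$.

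**One descent direction.** Move $(\mathbf w,b)$ in the direction $(2\mathbf w_\star,-1)$. The signal term $c+b$ grows at rate $1$. A noise patch has little correlation with $\mathbf w_\star$, so it mainly feels the falling bias, which shrinks its output. Both effects reduce the loss.

**Lemma 1** (Sketched). *On $\mathcal K$, the slope of $L$ in this direction is at most $\mathbb E\,\ell'(M)+T^{-2}$.*

**Descent despite the kinks.** By symmetry, a noise patch influences the loss at most in proportion to its own output. That output is small near the only kink that could do harm.

**Lemma 2** (Sketched). *$L$ obeys the same quadratic upper bound as a smooth function.*

**Staying in the cone.** These two lemmas guard the two faces of $\mathcal K$. Up to negligible errors, Lemma 1 says that SGD increases $2c-kb$, and Lemma 2 says that it decreases $L$. As long as $L<\log2$, Jensen's inequality forces $c+b>0$.

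**Provable efficiency.** Lemma 1 and homogeneity give a convexity inequality toward a distant point in the descent direction. Telescoping the squared distance to that point gives the rate.

## 5 Conclusion

Local signal adaptivity can be proved without following the training trajectory. The proof also answers the question of Karp et al. about larger noise: with $\eta=1/k$ and $T=k^3$, Theorem 2 allows $\sigma^2$ up to $1/(1200\log k)$. For this network that is optimal up to a constant factor (Remark 1). We have made no attempt to optimize the batch size.

## References

A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.

S. Frei, Y. Cao and Q. Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. ICML, 2021.

S. Frei and Q. Gu. Proxy convexity: A unified framework for the analysis of neural networks trained by gradient descent. NeurIPS, 2021. arXiv:2106.13792.

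Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020. arXiv:1909.12292.

S. Karp, E. Winston, Y. Li and A. Singh. Local signal adaptivity: Provable feature learning in neural networks beyond kernels. NeurIPS, 2021.

A. Lahoti, S. Karp, E. Winston, A. Singh and Y. Li. Role of locality and weight sharing in image-based tasks: A sample complexity separation between CNNs, LCNs, and FCNs. ICLR, 2024. arXiv:2403.15707.

A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# A Full proofs for Section 4

Throughout, (1) holds, $k$ is large, and $\varepsilon:=T^{-2}$. In particular $\eta\le1/8$, $T\ge k^2$ and $\sigma\le1/20$.

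## A.1 Simplifying calculations and notation

Use the coordinates $\theta=(\mathbf w,\sqrt k\,b)$. Algorithm 1 then reads $\theta_{t+1}=\theta_t-\eta g_t$, where $g_t$ is the mini-batch gradient with respect to $\theta$. Put
$$\mathbf v=(\mathbf w_\star,1/\sqrt k),\qquad \mathbf u=(2\mathbf w_\star,-\sqrt k).$$
Then $\langle\mathbf v,\theta\rangle=c+b$, $\langle\mathbf u,\theta\rangle=2c-kb$, $\langle\mathbf v,\mathbf u\rangle=1$ and $\|\mathbf u\|^2=k+4$.

For $\xi\sim\mathcal N(0,\sigma^2I)$, write $z=\langle\mathbf w,\xi\rangle$ and $s=\phi_b(z)$, so that
$$\nabla s=\mathbb I\{z+b>0\}\,(\xi,1/\sqrt k)+\mathbb I\{-z+b>0\}\,(\xi,-1/\sqrt k).$$
Both $s$ and $\nabla s$ are odd in $\xi$, and $\langle\nabla s,\theta\rangle=s$.

The noise patches multiplied by $y$ are independent copies $\xi_1,\dots,\xi_k$ of $\xi$, with corresponding values $z_i$ and $s_i$. For every $\theta$, define
$$M=c+b+\sum_{i=1}^k s_i,\qquad L(\theta)=\mathbb E\,\ell(M),\qquad G(\theta)=\mathbb E\Big[\ell'(M)\Big(\mathbf v+\sum_{i=1}^k\nabla s_i\Big)\Big].$$
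The true margin is $yf(X)=\phi_b(c)+\sum_is_i$. On the open cone $\mathcal K$ we have $-c<b<2c/k$, hence $|b|<c$ and $\phi_b(c)=c+b$. Therefore *on $\mathcal K$, $M$ is the true margin and $G$ is the expected mini-batch gradient.*

## A.2 Frequently-used facts

The loss satisfies $-1<\ell'<0$, $\ell'(0)=-1/2$, $0<\ell''\le1/4$ and $\ell(m)\le e^{-m}$.

**Sign flip.** Fix $\theta$, and set
$$\psi(x)=\mathbb E\,\ell'(c+b+x+s_2+\dots+s_k),\qquad q(x)=\tfrac12\big(\psi(x)-\psi(-x)\big).$$
By the bounds on $\ell'$ and $\ell''$, the function $q$ is odd and nondecreasing, with $|q(x)|\le\min(1/2,|x|/4)$. For any odd integrable $h$, averaging over $\xi$ and $-\xi$ gives
$$\mathbb E\Big[\ell'(M)\sum_ih(\xi_i)\Big]=k\,\mathbb E[\psi(s)h(\xi)]=k\,\mathbb E[q(s)h(\xi)]. \tag{2}$$

**Chebyshev's association inequality.** If $F$ and $H$ are bounded nondecreasing functions of the same real random variable, then $\mathbb E[FH]\ge\mathbb E F\cdot\mathbb E H$.

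**Hoeffding's inequality** [Vershynin, 2018, Theorem 2.6.2 and Lemma 2.6.8]. An average of $n$ independent variables of sub-Gaussian norm at most $B$ deviates from its mean by more than $x$ with probability at most $2e^{-\Omega(nx^2/B^2)}$.

## A.3 Neural network upper bound proofs

### A.3.1 One descent direction

**Lemma 1** (Full). *For $\theta\in\mathcal K$, we have $\langle G(\theta),\mathbf u\rangle\le\mathbb E\,\ell'(M)+\varepsilon$.*

*Proof.* By (2),
$$\langle G(\theta),\mathbf u\rangle=\mathbb E\,\ell'(M)+k\,\mathbb E[q(s)\langle\nabla s,\mathbf u\rangle].$$
Let $a=\langle\mathbf w_\star,\xi\rangle\sim\mathcal N(0,\sigma^2)$. If $s>0$, then $z>0$ and $z+b>0$, so $\langle\nabla s,\mathbf u\rangle$ equals $2a-1$ when $z\ge b$ and $4a$ otherwise. Hence
$$q(s)\langle\nabla s,\mathbf u\rangle\le|q(s)|\,\big(4|a|-\mathbb I\{|z|\ge b\}\big).$$
Both sides are even in $\xi$ and vanish when $s=0$, so this holds for every $\xi$.

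On $\mathcal K$ we have $b<2\|\mathbf w\|/k\le\sigma\|\mathbf w\|/2$, which is half a standard deviation of $z$. So $\mathbb P[|z|\ge b]\ge1/2$. Both $|q(s)|$ and $\mathbb I\{|z|\ge b\}$ are nondecreasing functions of $|z|$. Chebyshev's association inequality and $|q|\le1/2$ now give
$$\mathbb E[q(s)\langle\nabla s,\mathbf u\rangle]\le\mathbb E\big[|q(s)|(4|a|-\tfrac12)\big]\le2\,\mathbb E\big[|a|\,\mathbb I\{|a|>\tfrac18\}\big]\le2\sigma e^{-1/(128\sigma^2)}\le T^{-3}.$$
Multiply by $k\le T$. $\square$

### A.3.2 Descent despite the kinks

**Lemma 2** (Full). *For all $\theta$ and $\Delta$, we have $L(\theta+\Delta)\le L(\theta)+\langle G(\theta),\Delta\rangle+\|\Delta\|^2/(4\eta)$.*

*Proof.* Write $\Delta=(\Delta_{\mathbf w},\sqrt k\,\Delta_b)$, and let tildes denote values at $\theta+\Delta$. The two arguments $\pm z+b$ each move by at most $D=|\langle\Delta_{\mathbf w},\xi\rangle|+|\Delta_b|$. Since $k\sigma^2\ge1$, we have $\mathbb ED^2\le2\sigma^2\|\Delta\|^2$.

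The linearization error $r=\tilde s-s-\langle\nabla s,\Delta\rangle$ is odd in $\xi$. Suppose $s>0$, so that $z+b\ge s>0$. The concave term $-(-z+b)_+$ contributes at most $0$ to $r$. The term $(z+b)_+$ contributes $(-\tilde z-\tilde b)_+\le(D-s)_+$. Thus
$$q(s)\,r\le\tfrac14s(D-s)_+\le\tfrac14D^2.$$
By evenness and $q(0)=0$, the bound $q(s)r\le D^2/4$ holds for every $\xi$.

The differences $\tilde s_i-s_i$ are independent and centered, and $|\tilde s-s|\le2D$. So
$$\mathbb E(\tilde M-M)^2\le\langle\mathbf v,\Delta\rangle^2+4k\,\mathbb ED^2.$$
Using $\ell''\le1/4$, identity (2) and $\|\mathbf v\|^2\le2$, we obtain
$$\begin{aligned}L(\theta+\Delta)-L(\theta)-\langle G(\theta),\Delta\rangle&\le k\,\mathbb E[q(s)r]+\tfrac18\mathbb E(\tilde M-M)^2\\&\le\tfrac34k\,\mathbb ED^2+\tfrac14\|\Delta\|^2\le2k\sigma^2\|\Delta\|^2.\end{aligned}$$
Finally, $2k\sigma^2\le1/(4\eta)$ by (1). $\square$

### A.3.3 Training invariants

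**Lemma 3** (Sampling). *With probability at least $1-e^{-k/5}$, we have $\|\theta_0\|\le\eta/k$, $\langle\mathbf w^{(0)},\mathbf w_\star\rangle\ne0$, and $\|g_t-\mathbb E[g_t\mid\theta_t]\|\le\varepsilon$ for all $0\le t<T$.*

*Proof.* The first claim fails with probability at most
$$\mathbb P[\chi_d^2>kd]\le e^{-kd/4}\,\mathbb Ee^{\chi_d^2/4}=(\sqrt2e^{-k/4})^d.$$
The second holds almost surely.

For one example, coordinate $j\le d$ of the gradient is at most $2\sum_i|X_{ij}|$ in absolute value, and the last coordinate is at most $k+1$. Given $\theta_t$, each coordinate therefore has sub-Gaussian norm $O(k)$. Apply Hoeffding's inequality with $x=\varepsilon/\sqrt{d+1}$. Since $n\varepsilon^2/(dk^2)\ge dT$, the third claim fails with probability at most $2(d+1)Te^{-\Omega(dT)}\le e^{-k}$. $\square$

From now on we assume this event. The rest of the argument is deterministic.

**Lemma 4** (Staying in the cone). *We have $\|\theta_1\|\le1$. For $1\le t\le T$, we have $\theta_t\in\mathcal K$ and $L(\theta_t)<\log2$. For $1\le t<T$,*
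$$L(\theta_{t+1})\le L(\theta_t)-\tfrac\eta2\|g_t\|^2+\eta\varepsilon^2. \tag{3}$$

*Proof.* Jensen's inequality gives $\ell(c+b)\le L(\theta)$. Since $\ell(0)=\log 2$,
$$L(\theta)<\log2\ \text{ and }\ \langle\mathbf u,\theta\rangle>0\quad\Longrightarrow\quad\theta\in\mathcal K. \tag{4}$$

*The first step.* At $\theta_0$ we have $b=0$, so $\phi_b$ is the identity and $M$ is the true margin. By (2),
$$\mathbb E[g_0\mid\theta_0]=\mathbb E[\ell'(M)]\,\big(\mathbf w_\star,\operatorname{sign}(c)/\sqrt k\big)+k\,\mathbb E\big[q(z)\,\big(\xi,\operatorname{sign}(z)/\sqrt k\big)\big].$$
Test the last term against a unit vector. Cauchy–Schwarz and $|q(z)|\le|z|/4$ bound its norm by $k\sigma^2\|\theta_0\|\le1/k$. Likewise,
$$|\mathbb E\,\ell'(M)+\tfrac12|\le\tfrac14\sqrt{\mathbb EM^2}\le k\sigma^2\|\theta_0\|\le1/k.$$
Hence, with the error measured in norm,
$$\theta_1=\tfrac\eta2\big(\mathbf w_\star,\pm1/\sqrt k\big)+O(\eta/k).$$
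In particular $\|\theta_1\|\le1$ and $\langle\mathbf u,\theta_1\rangle\ge\eta/2-O(\eta/\sqrt k)\ge\eta/8$. Lemma 2 at the origin, where $G(0)=-\mathbf v/2$, gives
$$L(\theta_1)\le\log2-\tfrac\eta4+\tfrac\eta{16}+O(\eta/k)\le\log2-\tfrac\eta8.$$
So $\theta_1$ meets both conditions of (4) with slack $\eta/8$.

*Later steps.* Suppose $\theta_t\in\mathcal K$ and $t<T$. Then $\|g_t-G(\theta_t)\|\le\varepsilon$, so
$$\langle G(\theta_t),g_t\rangle\ge\|g_t\|^2-\varepsilon\|g_t\|\ge\tfrac34\|g_t\|^2-\varepsilon^2.$$
Lemma 2 with $\Delta=-\eta g_t$ gives (3). Lemma 1 and $\ell'<0$ give
$$\langle\mathbf u,\theta_{t+1}\rangle\ge\langle\mathbf u,\theta_t\rangle-\eta\varepsilon(1+\|\mathbf u\|).$$
Over $T$ steps, each slack therefore falls by at most $T\eta\varepsilon(1+\|\mathbf u\|)<\eta/8$. Induction using (4) completes the proof. $\square$

### A.3.4 Conclusion: the last iterate

*Proof of Theorem 2.* Let $R=\log T$ and $\bar\theta=R\mathbf u$. Since $\langle\nabla s,\theta\rangle=s$, we have $\langle G(\theta),\theta\rangle=\mathbb E[\ell'(M)M]$. For $\theta\in\mathcal K$, Lemma 1 and convexity of $\ell$ then give
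$$\langle G(\theta),\theta-\bar\theta\rangle\ge\mathbb E[\ell'(M)(M-R)]-R\varepsilon\ge L(\theta)-\ell(R)-R\varepsilon\ge L(\theta)-\frac2T.$$

Let $1\le t<T$. By (3), $\frac\eta2\|g_t\|^2\le1$, so each step has length at most $1$. Also $\|\theta_1-\bar\theta\|\le1+\sqrt{k+4}\,\log T\le T$. Hence $\|\theta_t-\bar\theta\|\le2T$, and
$$\langle g_t,\theta_t-\bar\theta\rangle\ge L(\theta_t)-\frac2T-2T\varepsilon=L(\theta_t)-\frac4T.$$
Applying (3) at times $t,\dots,T-1$ gives $L(\theta_T)\le L(\theta_t)-\frac\eta2\|g_t\|^2+1/T$. Therefore
$$\|\theta_t-\bar\theta\|^2-\|\theta_{t+1}-\bar\theta\|^2=2\eta\Big(\langle g_t,\theta_t-\bar\theta\rangle-\frac\eta2\|g_t\|^2\Big)\ge2\eta\Big(L(\theta_T)-\frac5T\Big).$$

Sum over $1\le t<T$. Since $\theta_T\in\mathcal K$ and every misclassified example has loss at least $\log2$,
$$\operatorname{err}(f_T)\le\frac{L(\theta_T)}{\log2}\le\frac1{\log2}\left(\frac{(1+\sqrt{k+4}\,\log T)^2}{2\eta(T-1)}+\frac5T\right)\le\frac{k\log^2T}{\eta T}.$$
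The last inequality holds for large $k$ because $2\log2>1$. This proves Theorem 2, and with it Theorem 1. $\square$

**Remark 1** (The noise range). If $\sigma^2\ge1/\log k$, then every choice of $(\mathbf w,b)$ has error at least $1/4-o(1)$. Indeed, each event $|z_i|\ge\|\mathbf w\|$ has probability at least $k^{-1/2-o(1)}$. So with probability $1-o(1)$ one of them occurs, and then $\max_i|s_i|\ge|\phi_b(c)|$. Condition on the magnitudes $|s_i|$. By symmetry and independence, with probability at least $1/4$ the term of largest magnitude and the sum of the other $s_i$ are both nonpositive. In that case $yf(X)\le0$.
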